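\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\def\U{{\rm U}}
\def\Cc{{\mathcal C}}
\def\Dc{{\mathcal D}}
\def\one{{\mathbf 1}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1.}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\title{The Price of Unknown Loss Weights in Improving on the Negative Multinomial UMVU Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how unbalanced the weights of the standardized squared error loss can be if a single estimator of negative multinomial probabilities is to dominate the UMVU estimator for all of them. First, for every $k\ge3$ not exceeding the total number of cells and every $B\ge1$, we construct an estimator which dominates whenever the $k$ largest weights are within a factor $B$ of each other. Second, when all shape parameters exceed $2$, we prove that its improvement has the best possible order. Averaged over the parameter space, the largest attainable risk reduction is of exact order $B^{-\gamma_k}$, where $\gamma_k$ solves $\sum_{s=1}^{k-1}\{\gamma/(1+\gamma)\}^s=1$. In particular, $\gamma_3$ is the golden ratio. Under the same assumption, no improvement exists for $k=2$. Finally, the same exponents are obtained for normal means, whereas the order is $1/\log B$ for Poisson means.
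\end{abstract}

\section{Introduction}
Clevenson and Zidek (1975) showed that the usual estimator of several Poisson means is inadmissible under the standardized squared error loss. Hudson (1978), Hwang (1982), and Ghosh, Hwang, and Tsui (1983) developed difference inequalities which give such results for other discrete exponential families, and Tsui (1986) and Chou (1991) treated dependent counts. For negative multinomial probabilities, Hamura and Kubokawa (2020) found empirical and hierarchical Bayes estimators which dominate the UMVU estimator. Hamura (2020) allowed the shape parameters, the numbers of cells, and the weights in the loss to be unbalanced.

The empirical Bayes estimators of Hamura (2020) can be computed without the weights, so that one estimate serves users with different losses. However, Theorem 2.1 of that paper requires every weight to be at most a third of the total weight of each population in the loss, and its Theorem 2.2 requires less than a half. This leaves three questions. First, is such a restriction needed? For known positive weights it is not, because the shrinkage of each coordinate can be rescaled, but the rescaled estimator depends on the weights. Second, if one estimator can dominate over an arbitrarily wide range of weights, how much can it gain? Third, is the answer the same as in the Poisson case?

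The closest earlier work on these questions is that of Brown (1975), who formulated estimation with incompletely specified weights and studied when the best invariant estimator of several location parameters can be improved for all weights in a given set. Shinozaki (1980) considered a class of quadratic losses for a normal mean. Efron and Morris (1972) and Bickel (1983) studied the related trade-off between a gain in risk and the harm done to a single coordinate. We know of no earlier determination, in any of these models, of the rate at which the attainable gain vanishes as the set of weights grows.

In Section \ref{sec:dom}, we find the exact range of weights which can be handled, for one population with shape parameter above $2$, by shrinkage depending only on the total count. We then construct an estimator which goes beyond this range. It dominates the UMVU estimator whenever the $k$ largest weights are within a prescribed factor $B$, where $k\ge3$. The cells carrying these weights need not be known, and they may belong to different populations.

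In Section \ref{sec:low}, we prove a matching lower bound on the risk of every estimator with this property, assuming that the shape parameters exceed $2$. The largest average gain is of order $B^{-\gamma_k}$, with $\gamma_3=(1+\sqrt5)/2$. At a fixed parameter value the same holds up to a power of $\log B$. We also characterize the compact sets of weights which admit a common dominating estimator.

In Section \ref{sec:num}, the exponents are tabulated and their origin is explained. In Section \ref{sec:disc}, normal and Poisson means are discussed. Proofs are given in the Appendix. They use the identity of Hudson (1978) and the device, due to Blyth (1951), of integrating risk differences against increasingly diffuse priors. The new ingredient is a sequence of boxes, stretched in one coordinate at a time, which yields both the estimator and the lower bound.

\section{Dominance under Unknown Weights}\label{sec:dom}
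For $\nu=1,\dots,N$, let $(X_{i,\nu})_{i=1}^{m_\nu}$ be independent negative multinomial vectors with mass functions
\[
\frac{\Gamma(r_\nu+x_{\cdot,\nu})}{\Gamma(r_\nu)\prod_{i}x_{i,\nu}!}\,p_{0,\nu}^{r_\nu}\prod_{i=1}^{m_\nu}p_{i,\nu}^{x_{i,\nu}},
\qquad x_{\cdot,\nu}=\sum_{i=1}^{m_\nu}x_{i,\nu},\quad p_{0,\nu}=1-\sum_{i=1}^{m_\nu}p_{i,\nu}.
\]
The shape parameters $r_\nu>0$ are known, with minimum $\underline r$ and maximum $\overline r$. The parameter space $D$ consists of all $p$ for which every $p_{i,\nu}$ and $p_{0,\nu}$ is positive. We number the cells $(i,\nu)$, $i\ge1$, by $j=1,\dots,M$, where $M=\sum_\nu m_\nu$, and write $\nu(j)$ for the population of cell $j$. The UMVU estimator is
\[
\hat p_j^{\U}=\frac{X_j}{r_{\nu(j)}+X_{\cdot,\nu(j)}-1},
\]
read as $0$ when $X_j=0$. For $c\in[0,\infty)^M\setminus\{0\}$, the loss is
\[
L_c(d,p)=\sum_{j=1}^Mc_j\frac{(d_j-p_j)^2}{p_j}.
\]
Populations which are observed but not estimated receive weight zero. Let
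\[
R_j(p,d)=E[(d_j(X)-p_j)^2/p_j],\qquad G_j(p,d)=R_j(p,\hat p^{\U})-R_j(p,d).
\]
Thus $\sum_jc_jG_j$ is the gain of $d$ over $\hat p^{\U}$ under $L_c$.

For any vector $c$, write $c_{(1)}\ge c_{(2)}\ge\cdots$ for its ordered entries and $c_\cdot$ for their sum. For $2\le k\le M$ and $B\ge1$, let
\begin{align*}
\Cc_{k,B}&=\{c\in[0,\infty)^M\setminus\{0\}:\ c_{(1)}\le Bc_{(k)}\},\\
\Dc_{k,B}&=\Big\{d:\ \sum_jc_jG_j(p,d)\ge0\text{ for all }p\in D\text{ and all }c\in\Cc_{k,B}\Big\}.
\end{align*}
For example, $\Cc_{M,B}$ consists of the positive multiples of vectors in $[1,B]^M$, while $\Cc_{3,B}$ allows all but three weights to vanish.

For one population, the estimators in Theorem 2.1 of Hamura (2020) have the form $X_jh(X_\cdot)$. The next result gives the limit of this form.

\begin{prp}\label{prp:total}
Assume that $N=1$, $M\ge3$, and $r_1>2$. Then $\Dc_{M,B}$ contains an estimator of the form $(X_jh(X_\cdot))_{j=1}^M$ other than $\hat p^{\U}$ if and only if $B<M-1$.
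\end{prp}

We now define an estimator for arbitrary $B$. Fix $3\le k\le M$ and let $\gamma_k$ be the unique positive solution of
\begin{equation}\label{eq:gamma}
\sum_{s=1}^{k-1}\Big(\frac{\gamma}{1+\gamma}\Big)^s=1.
\end{equation}
Set $\ell_n=0$ for $n\le0$ and
\begin{equation}\label{eq:ell}
\ell_n=\ell_{n-1}+\dots+\ell_{n-k+1}+\gamma_k-(n-1),\qquad n\ge1.
\end{equation}
By Lemma \ref{lem:seq}, this sequence is increasing for $n\ge0$. For $b>1$, put $T_n=\lceil b^{\ell_n}\rceil$. For $n\ge1$, let $H_n(t)=\sum_{y=1}^t1/\max\{y,T_{n-k}\}$ and
\begin{equation}\label{eq:phi}
\phi_n(t)=\frac1{T_n}\Big[\min\Big\{\frac t{T_{n-k}},1\Big\}+\frac{H_n(t)}{H_n(T_n)}-\frac{2t}{T_n}\Big],\qquad t=0,1,\dots,T_n,
\end{equation}
with $\phi_n(t)=0$ for $t>T_n$. Let $x^{-j}$ be $x$ with its $j$th entry deleted, and let
\begin{equation}\label{eq:I}
I_{n,j}(x)=\one\big\{x^{-j}_{(s)}<T_{n-s}\text{ for }s=1,\dots,k-1\big\}.
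\end{equation}
Our estimator is
\begin{equation}\label{eq:est}
\hat p_j^{(k,b)}=\hat p_j^{\U}-\sum_{n=1}^\infty2^{-n}\phi_n(X_j)I_{n,j}(X),\qquad j=1,\dots,M.
\end{equation}

\begin{thm}\label{thm:dom}
Let $3\le k\le M$ and let $r_1,\dots,r_N>0$ be arbitrary. There is a constant $b_0$, depending only on $k$, $M$, and $\overline r$, with the following property. If $B\ge1$ and $b=\max\{b_0,32MB\}$, then $0\le\hat p_j^{(k,b)}\le\hat p_j^{\U}$ for all $j$, and
\[
\sum_{j=1}^Mc_jG_j(p,\hat p^{(k,b)})\ge\frac{c_\cdot}{2b^{\gamma_k}}\prod_{\nu=1}^Np_{0,\nu}^{r_\nu}
\]
for all $p\in D$ and all $c\in\Cc_{k,B}$.
\end{thm}

No balance between the populations is assumed here. The constants have not been optimized, and (\ref{eq:est}) is meant to show what is possible rather than to be used in practice.

\section{Lower Bounds for the Risk}\label{sec:low}
For $a\in(0,\infty)^N$, let $\pi_a$ be the Dirichlet probability measure on $D$ with density proportional to $\prod_\nu p_{0,\nu}^{a_\nu-1}$. These are the priors from which Hamura (2020) derived empirical Bayes estimators, and $a=(1,\dots,1)$ gives the uniform distribution. Write $G_j^\pm=\max\{\pm G_j,0\}$.

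\begin{thm}\label{thm:low}
Assume that $\underline r>2$, $3\le k\le M$, and $B\ge2k$. Let $d\in\Dc_{k,B}$ and $1\le j\le M$.
\begin{enumerate}
\item[{\rm(i)}] For every $a\in(0,\infty)^N$,
\[
\int_DG_j^+(p,d)\,d\pi_a(p)\le\frac{2\sum_\nu a_\nu(a_\nu+1)}{(\underline r-1)(\underline r-2)}\Big(\frac{2k}B\Big)^{\gamma_k}.
\]
\item[{\rm(ii)}] For every $p\in D$, there is a constant $C(p)$, independent of $d$ and $B$, such that
\[
R_j(p,d)\ge R_j(p,\hat p^{\U})-C(p)B^{-\gamma_k}(\log B)^{2M}.
\]
\end{enumerate}
\end{thm}

The estimator $d$ is arbitrary in form. In particular, it need not satisfy a difference inequality. Combining Theorem \ref{thm:dom} with part (i) gives the exact order of the attainable gain.

\begin{cor}\label{cor:order}
Fix the model, $a$, and $k$, with $\underline r>2$ and $3\le k\le M$. Then, as $B\to\infty$,
\[
\sup_{d\in\Dc_{k,B}}\ \inf_{c\in\Cc_{k,B}}\ \frac1{c_\cdot}\int_D\sum_{j=1}^Mc_jG_j(p,d)\,d\pi_a(p)\asymp B^{-\gamma_k},
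\]
where $\asymp$ means that the ratio stays between two positive constants. The same holds with the infimum over $c$ replaced by a supremum.
\end{cor}

The assumption $k\ge3$ cannot be relaxed.

\begin{thm}\label{thm:two}
Assume that $\underline r>2$ and that $c$ has one or two positive entries. If $\sum_jc_jG_j(p,d)\ge0$ for all $p\in D$, then $d_j=\hat p_j^{\U}$ for every $j$ with $c_j>0$.
\end{thm}

If every member of a compact set of weights has three positive entries, then the set lies in $\Cc_{3,B}$ for some $B$. Theorems \ref{thm:dom} and \ref{thm:two} therefore give the following criterion.

\begin{cor}\label{cor:iff}
Assume that $\underline r>2$, and let $\Cc\subset[0,\infty)^M\setminus\{0\}$ be nonempty and compact. There is one estimator which dominates $\hat p^{\U}$ under $L_c$ for every $c\in\Cc$ if and only if every $c\in\Cc$ has at least three positive entries.
\end{cor}

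The condition $\underline r>2$ covers the range $r_\nu\ge5/2$ used in Theorem 2.1 of Hamura (2020). It cannot simply be dropped. If $N=1$, $M=2$, and $r_1<2$, then (\ref{eq:cond}) below shows that $X_j/(X_\cdot+1)$ dominates $\hat p^{\U}$ under equal weights.

\section{Numerical Illustration}\label{sec:num}
The exponent $\gamma_k$ decreases from the golden ratio to $1$. Its first values are as follows.
\[
\begin{array}{c|cccccc}
k&3&4&5&6&7&8\\\hline
\gamma_k&1.618&1.191&1.078&1.035&1.017&1.008
\end{array}
\]

To see informally where it comes from, take $k=M=3$ and ignore constants. The first term of (\ref{eq:est}) gains $1/T_1$ at $x=0$ and loses $1/T_1^2$ along a segment of length $T_1$. Since the losing coordinate may have weight $B$, another coordinate must gain $B/T_1^2$ on this segment. Its own loss is spread over a rectangle, where the third coordinate compensates for it, and so on. Stage $n$ loses $1/T_n^2$ on a box with sides $T_n,T_{n-1},T_{n-2}$. Stage $n+1$ stretches the shortest side to $T_{n+1}$ and gains $1/(T_{n+1}T_{n-2})$ on the old box. With $T_n=B^{\ell_n}$, exact compensation means that
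\[
\ell_{n+1}=2\ell_n-\ell_{n-2}-1 .
\]
Starting from $\ell_1=\gamma_3$ gives $1.618$, $2.236$, $3.472$, $4.326$, $5.416,\dots$, and the boxes grow forever. Starting from $\ell_1=1.6$, which would give a larger gain, leads to $\ell_9=\ell_{10}=7.8$ and $\ell_{11}=7.2$, so the construction breaks down. Theorem \ref{thm:low} shows that no other construction has a better exponent.

\section{Discussion}\label{sec:disc}
We have determined the order of the improvement which survives when the weights are known only up to a factor $B$. The method applies to two other models. In each, $G_j$ and $\Dc_{k,B}$ are defined as before, with the usual estimator $X$ in place of $\hat p^{\U}$.

\begin{thm}\label{thm:normal}
Let $X\sim{\rm N}_M(\theta,I)$, let the loss be $\sum_jc_j(d_j-\theta_j)^2$, and let $3\le k\le M$ and $B\ge2k$.
\begin{enumerate}
\item[{\rm(i)}] There is an estimator $d$ such that, for all $\theta$ and all $c\in\Cc_{k,B}$,
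\[
\sum_jc_jG_j(\theta,d)\ge\frac{c_\cdot}2(32MB)^{-\gamma_k}P_\theta\big(\max_j|X_j|<1\big).
\]
\item[{\rm(ii)}] For every $d\in\Dc_{k,B}$, every $j$, and every $\theta^\circ$, the average of $G_j^+(\theta,d)$ over $\theta\sim{\rm N}_M(\theta^\circ,I)$ is at most $2(2k/B)^{\gamma_k}$.
\end{enumerate}
\end{thm}

In this model the existence of a common improvement is the subject of Brown (1975), and we claim no priority for it. The point of Theorem \ref{thm:normal} is the rate.

\begin{thm}\label{thm:poisson}
Let $X_1,\dots,X_M$ be independent Poisson variables with means $\theta_j>0$, let the loss be $\sum_jc_j(d_j-\theta_j)^2/\theta_j$, and let $2\le k\le M$ and $B\ge2$.
\begin{enumerate}
\item[{\rm(i)}] There is an estimator $d$ with $\sum_jc_jG_j(\theta,d)\ge c_\cdot e^{-\theta_\cdot}/(6\log\lceil12MB\rceil)$ for all $\theta$ and all $c\in\Cc_{k,B}$.
\item[{\rm(ii)}] For every $d\in\Dc_{k,B}$ and every $j$, we have $\int_{(0,1)^M}G_j^+(\theta,d)\,d\theta\le8/\log B+M/\sqrt B$.
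\end{enumerate}
\end{thm}

Thus, although the negative multinomial estimators in the literature are of Clevenson--Zidek type, the price of unknown weights is that of the normal model and not that of the Poisson model. We have not determined the order when $\underline r\le2$, nor whether a logarithmic factor is needed in part (ii) of Theorem \ref{thm:low}.

\section{Appendix}
\subsection{Lemmas}
Let $e_j$ be the $j$th unit vector and let $\kappa_j(x)=(r_{\nu(j)}+x_{\cdot,\nu(j)})/(x_j+1)$. The mass function satisfies $P(X=x+e_j)=p_j\kappa_j(x)P(X=x)$. This gives the identity of Hudson (1978),
\[
E[\varphi(X)/p_j]=E[\kappa_j(X)\varphi(X+e_j)],
\]
for nonnegative or integrable $\varphi$ vanishing on $\{x_j=0\}$. Note that $\hat p_j^{\U}$ is bounded and that $\hat p_j^{\U}(x+e_j)=1/\kappa_j(x)$. Hence, if $d_j=\hat p_j^{\U}-\psi$, where $\psi$ is square integrable and vanishes on $\{x_j=0\}$, then
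\begin{equation}\label{eq:ure}
G_j(p,d)=E[\Delta_j\psi(X)],\qquad
\Delta_j\psi(x)=2\psi(x+e_j)-2\psi(x)-\kappa_j(x)\psi(x+e_j)^2 .
\end{equation}
If $\underline r\ge1$, then $\kappa_j\ge1$ and $G_j\le R_j(p,\hat p^{\U})=E[1/\kappa_j(X)]-p_j\le1$.

\begin{lem}\label{lem:seq}
Let $k\ge3$. There are constants $0<\underline\delta\le\overline\delta<\infty$, depending only on $k$, such that for all $n\ge1$,
\begin{equation}\label{eq:second}
\underline\delta\le\ell_n-\ell_{n-1}\le\overline\delta\qquad\text{and}\qquad\ell_{n+1}+\ell_{n+1-k}=2\ell_n-1 .
\end{equation}
\end{lem}

\pf{} The identity follows by subtracting consecutive instances of (\ref{eq:ell}). Write $\gamma=\gamma_k$, $z=\gamma/(1+\gamma)$, and $\delta_n=\ell_n-\ell_{n-1}$. Then $\delta_n=0$ for $n\le0$, $\delta_1=\gamma$, and $\delta_n=\delta_{n-1}+\dots+\delta_{n-k+1}-1$ for $n\ge2$. Therefore, as power series,
\[
(1-w-\dots-w^{k-1})\sum_{n\ge1}\delta_nw^n=\gamma w-\frac{w^2}{1-w}=\frac{\gamma w(1-w/z)}{1-w}.
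\]
Let $q(w)=\sum_{s=0}^{k-2}q_sw^s$ with $q_s=z+\dots+z^{k-1-s}$, and put $q_{k-1}=0$. By (\ref{eq:gamma}), $q_0=1$ and $1-w-\dots-w^{k-1}=(1-w/z)q(w)$. Thus
\[
\sum_{n\ge1}\delta_nw^n=\frac{\gamma w}{(1-w)q(w)}.
\]
Now $(1-w)q(w)=1-\sum_{s=1}^{k-1}(q_{s-1}-q_s)w^s$, and the differences $q_{s-1}-q_s$ are positive with sum $1$. So this polynomial vanishes in $|w|\le1$ only at $w=1$. Since $q(1)>0$, the polynomial $q$ has no zero in $|w|\le1$. The Taylor coefficients of $1/q$ are therefore absolutely summable, and $\delta_n\to\gamma/q(1)>0$.

It remains to show that $\delta_n>0$ for all $n\ge1$. If not, let $n$ be the largest index at which $\min_{n\ge1}\delta_n\le0$ is attained. Then $n\ge2$, $\delta_{n+1}>\delta_n$, and $\delta_{n+1-k}\ge\delta_n$. This contradicts the relation $\delta_{n+1}+\delta_{n+1-k}=2\delta_n$, which holds for $n\ge2$ by the identity in (\ref{eq:second}).
\eop

The next lemma shows that each stage of (\ref{eq:est}) pays for the preceding one.

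\begin{lem}\label{lem:pay}
Let $2\le k\le M$, let $(T_n)$ be any nondecreasing sequence with $T_n=1$ for $n\le0$, and define $I_{n,j}$ by (\ref{eq:I}). Let $(g_n)$ and $(h_n)$ be bounded nonnegative sequences with $g_{n+1}\ge2MBh_n$ for $n\ge1$. Then, for all $x\in[0,\infty)^M$ and $c\in\Cc_{k,B}$,
\[
\sum_{n=1}^\infty2^{-n}\sum_{j=1}^Mc_jI_{n,j}(x)\big[g_n\one\{x_j<T_{n-k}\}-h_n\one\{x_j<T_n\}\big]\ge\frac{c_\cdot g_1}2\one\{x_{(1)}<1\}.
\]
\end{lem}

\pf{} Let $S_n=\{x:x_{(s)}<T_{n+1-s}\text{ for }s=1,\dots,k\}$. If $I_{n,j}(x)=1$ and $x_j<T_n$, then $x\in S_n$, because $x_{(1)}<T_n$ and $x_{(s)}\le x^{-j}_{(s-1)}$ for $s\ge2$. So the terms containing $h_n$ have total absolute value at most $2^{-n}Mc_{(1)}h_n\one\{x\in S_n\}$.

Suppose that $x\in S_n$, and set aside $k-1$ cells with the largest entries of $x$. Every other cell $j$ satisfies $x_j\le x_{(k)}<T_{n+1-k}$ and $I_{n+1,j}(x)=1$. At least one of these cells has $c_j\ge c_{(k)}\ge c_{(1)}/B$. Hence the terms containing $g_{n+1}$ total at least $2^{-n-1}c_{(1)}g_{n+1}/B\ge2^{-n}Mc_{(1)}h_n$.

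Only the terms containing $g_1$ remain. They are nonnegative, and they total $c_\cdot g_1/2$ when $x_{(1)}<1$.
\eop

The lower bounds use the same sequence $(\ell_n)$.

\begin{lem}\label{lem:rec}
Let $k\ge3$, $B\ge2k$, and $K>0$. Suppose that $U_1,\dots,U_k\colon[1,\infty)^k\to[0,\infty)$ are nondecreasing in each argument and that, for all $j$ and $y$,
\begin{equation}\label{eq:rec}
U_j(y)\le K\frac{y_1\cdots y_k}{y_j^2}+\frac1B\sum_{j'\ne j}U_{j'}(y).
\end{equation}
Then $U_j(1,\dots,1)\le2K(2k/B)^{\gamma_k}$ for all $j$.
\end{lem}

\pf{} Put $b=B/(2k)\ge1$. Let $W_n$ be the maximum of $U_j(y)$ over all $j$ and all arrangements $y$ of $b^{\ell_n},\dots,b^{\ell_{n-k+1}}$ with $y_j=b^{\ell_n}$. For such $j$ and $y$, the first term on the right of (\ref{eq:rec}) equals $Kb^{n-1-\gamma_k}$ by (\ref{eq:ell}).

Given $j'\neq j$, replace $y_{j'}$ by $b^{\ell_{n+1}}$, and replace the other entries, taken in decreasing order, by $b^{\ell_n},\dots,b^{\ell_{n-k+2}}$. No entry decreases, so $U_{j'}(y)\le W_{n+1}$. Thus $W_n\le Kb^{n-1-\gamma_k}+W_{n+1}/(2b)$, and iteration gives
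\begin{equation}\label{eq:iter}
U_j(1,\dots,1)\le W_1\le2Kb^{-\gamma_k}+(2b)^{-n}W_{n+1}.
\end{equation}
Summing (\ref{eq:rec}) over $j$ at $y=(t,\dots,t)$ and using $(k-1)/B\le1/2$ gives $\sum_jU_j(t,\dots,t)\le2kKt^{k-2}$. Hence $W_{n+1}\le2kKb^{(k-2)\ell_{n+1}}$. By (\ref{eq:ell}) and Lemma \ref{lem:seq},
\[
(k-2)\ell_{n+1}=n-\gamma_k+\sum_{s=1}^{k-1}(\ell_{n+1}-\ell_{n+1-s})\le n+k^2\overline\delta .
\]
So the last term of (\ref{eq:iter}) tends to zero as $n\to\infty$.
\eop

We parametrize $D$ by the odds $\lambda_j=p_j/p_{0,\nu(j)}$, which range over $(0,\infty)^M$. For $\sigma\in(0,\infty)^M$, define
\[
d\Pi_\sigma=\exp\Big(-\sum_j\lambda_j/\sigma_j\Big)d\lambda,\qquad f_\sigma(x)=\int P(X=x)\,d\Pi_\sigma,
\]
and write $\nabla_jf(x)=f(x)-f(x+e_j)$. The finite measure $\Pi_\sigma$ increases with $\sigma$.

\begin{lem}\label{lem:prior}
Assume that $\underline r>2$ and put $K_0=1/\{(\underline r-1)(\underline r-2)\}$. Suppose that $R_j(\cdot,d)$ is bounded on $D$, and let $\psi_j=\hat p_j^{\U}-d_j$. Then
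\begin{align}
\int G_j\,d\Pi_\sigma&\le2\sum_x\nabla_jf_\sigma(x)\psi_j(x+e_j)-\sum_xf_\sigma(x)\psi_j(x+e_j)^2\label{eq:parts}\\
&\le\sum_x\frac{\{\nabla_jf_\sigma(x)\}^2}{f_\sigma(x)}\le K_0\frac{\sigma_1\cdots\sigma_M}{\sigma_j^2},\label{eq:energy}
\end{align}
and all the sums converge absolutely.
\end{lem}

\pf{} If $x_j=0$, then $P(X=x)$ has a positive limit as $p_j\to0$ with the other $p_{j'}$ fixed. Boundedness of $R_j$ therefore forces $d_j(x)=0$, so $\psi_j(x)=0$. Moreover,
\[
E[\kappa_j(X)\psi_j(X+e_j)^2]=E[\psi_j(X)^2/p_j]\le2R_j(p,\hat p^{\U})+2R_j(p,d)
\]
is bounded. Since $\kappa_j\ge1$, the three terms in (\ref{eq:ure}) can be integrated separately. Shifting the index in the second term and using $\kappa_j\ge1$ again gives (\ref{eq:parts}). Completing the square gives the first inequality in (\ref{eq:energy}).

Let $V_1,\dots,V_N$ be independent gamma variables with shapes $r_\nu$ and scale $1$. The law of $X$ is obtained by taking the $X_j$, given $V$, to be independent Poisson variables with means $V_{\nu(j)}\lambda_j$. Integrating over $\lambda$ yields
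\begin{equation}\label{eq:F}
f_\sigma(x)=E[F_V(x)],\qquad F_V(x)=\prod_{j=1}^M\frac{V_{\nu(j)}^{x_j}}{(V_{\nu(j)}+1/\sigma_j)^{x_j+1}}.
\end{equation}
Here $\sum_xF_V(x)=\sigma_1\cdots\sigma_M$ and $\nabla_jF_V=F_V/(1+\sigma_jV_{\nu(j)})$. By the Cauchy--Schwarz inequality,
\[
\{\nabla_jf_\sigma(x)\}^2/f_\sigma(x)\le\sigma_j^{-2}E[F_V(x)V_{\nu(j)}^{-2}].
\]
Summing over $x$ and using $E[V_\nu^{-2}]\le K_0$ completes the proof.
\eop

\subsection{Proofs}
\pf{ of Theorem \ref{thm:dom}} Let $A_n=(\overline r+M)T_{n-1}$. By Lemma \ref{lem:seq}, for $n\ge1$,
\[
T_n/T_{n-1}\ge b^{\underline\delta}/2,\qquad 1\le H_n(T_n)\le1+\log(T_n/T_{n-k})\le2+k\overline\delta\log b .
\]
We can therefore choose $b_0$ so that, for all $b\ge b_0$ and $n\ge1$,
\begin{equation}\label{eq:b0}
2A_nH_n(T_n)\le T_n .
\end{equation}

Fix $n$ and write $T=T_n$, $\tau=T_{n-k}$, and $H=H_n(T_n)$. For integers $0\le t<T$,
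\begin{equation}\label{eq:incr}
\phi_n(t+1)-\phi_n(t)=\frac1T\Big[\frac{\one\{t<\tau\}}\tau+\frac1{H\max\{t+1,\tau\}}-\frac2T\Big].
\end{equation}
These increments are nonincreasing and $\phi_n(0)=\phi_n(T)=0$, so $\phi_n\ge0$. Since $H_n(t)/H\le\min\{t/\tau,1\}$ for $t\le T$, we also have $\phi_n(t)\le(2/T)\min\{t/\tau,1\}$. In particular,
\begin{equation}\label{eq:size}
\phi_n\le\frac2T,\qquad\frac{\phi_n(t+1)^2}{t+1}\le\frac4{T^2\max\{t+1,\tau\}}.
\end{equation}

Let $\psi_{n,j}(x)=\phi_n(x_j)I_{n,j}(x)$, and note that $I_{n,j}(x)$ does not depend on $x_j$. If $I_{n,j}(x)=1$, then $r_{\nu(j)}+x_{\cdot,\nu(j)}-x_j\le A_n$, so that $\kappa_j(x)\le1+A_n/(x_j+1)$. By (\ref{eq:size}) and (\ref{eq:b0}),
\[
\kappa_j(x)\phi_n(x_j+1)^2\le\frac4{T^2}+\frac2{TH\max\{x_j+1,\tau\}}.
\]
Also, $\Delta_j\psi_{n,j}(x)=0$ if $I_{n,j}(x)=0$ or $x_j\ge T$. Together with (\ref{eq:incr}), this gives
\[
\Delta_j\psi_{n,j}(x)\ge I_{n,j}(x)\big[g_n\one\{x_j<T_{n-k}\}-h_n\one\{x_j<T_n\}\big]
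\]
for all $x$, where
\begin{equation}\label{eq:gh}
g_n=\frac2{T_nT_{n-k}},\qquad h_n=\frac8{T_n^2}.
\end{equation}
By (\ref{eq:second}), $T_{n+1}T_{n+1-k}\le4b^{2\ell_n-1}\le4T_n^2/b$. Hence $g_{n+1}\ge bh_n/16\ge2MBh_n$.

The function $\psi_j=\sum_n2^{-n}\psi_{n,j}$ is bounded and vanishes on $\{x_j=0\}$. Convexity of the square gives $\Delta_j\psi_j\ge\sum_n2^{-n}\Delta_j\psi_{n,j}$. Lemma \ref{lem:pay} now yields
\[
\sum_jc_j\Delta_j\psi_j(x)\ge\frac{c_\cdot}{T_1}\one\{x=0\}.
\]
The risk bound follows from (\ref{eq:ure}), since $T_1\le2b^{\gamma_k}$ and $P(X=0)=\prod_\nu p_{0,\nu}^{r_\nu}$.

Finally, if $I_{n,j}(x)=1$ and $x_j\ge1$, then $\hat p_j^{\U}\ge x_j/(A_n+x_j-1)\ge1/A_n\ge2/T_n$. So $0\le\psi_{n,j}\le\hat p_j^{\U}$ for every $n$, and the same holds for $\psi_j$.
\eop

\pf{ of Theorem \ref{thm:low}} Let $J$ be any set of $k$ cells. For $j\in J$, the weights equal to $B$ at $j$, to $1$ on $J\setminus\{j\}$, and to $0$ elsewhere belong to $\Cc_{k,B}$. Therefore
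\begin{equation}\label{eq:neg}
G_j^-\le\frac1B\sum_{j'\in J\setminus\{j\}}G_{j'}^+\le\frac12 .
\end{equation}
In particular $R_j(\cdot,d)\le2$, and Lemma \ref{lem:prior} applies.

For part (i), fix $u\in(0,\infty)^N$. Given $y\in[1,\infty)^J$, put $y_j=1$ for $j\notin J$ and $\sigma_j=y_j/u_{\nu(j)}$ for all $j$. For $j\in J$, let
\[
U_j(y)=\Big(\prod_\nu u_\nu^{m_\nu}\Big)\int G_j^+\,d\Pi_\sigma .
\]
These functions are finite and nondecreasing. Since $G_j^+=G_j+G_j^-$, inequalities (\ref{eq:energy}) and (\ref{eq:neg}) give (\ref{eq:rec}) with $K=K_0\sum_\nu u_\nu^2$. By Lemma \ref{lem:rec},
\begin{equation}\label{eq:u}
U_j(1,\dots,1)\le2K_0(2k/B)^{\gamma_k}\sum_\nu u_\nu^2 .
\end{equation}
The left side is the mean of $G_j^+$ when the $\lambda_{j'}$ are independent exponential variables with rates $u_{\nu(j')}$. If the $u_\nu$ are independent gamma variables with shapes $a_\nu$ and scale $1$, then $p$ has law $\pi_a$, by the gamma representation of the Dirichlet distribution. Taking expectations in (\ref{eq:u}) proves part (i).

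For part (ii), fix $p^\circ\in D$ and let $C$ denote constants independent of $d$ and $B$. Part (i) with the uniform prior and (\ref{eq:neg}) give $\int_D|G_j|\,dp\le CB^{-\gamma_k}$. Choose $\varepsilon>0$ so that all $p_j^\circ>5\varepsilon$ and $p^*=p^\circ+(4\varepsilon,\dots,4\varepsilon)\in D$. On the complex polydisc with center $p^\circ$ and radius $4\varepsilon$, we have $\varepsilon\le|p_j|\le p_j^*$ and ${\rm Re}\,p_{0,\nu}>0$. The mass function at $x$ is thus analytic there, with modulus at most $CP_{p^*}(X=x)$. Since $E_{p^*}[d_j(X)^2]\le C$, the series defining $G_j$ extends to an analytic function bounded by $C$ on this polydisc.

By Cauchy's estimates, the Taylor polynomial $Q$ of $G_j$ of degree less than $n$ in each variable satisfies $|G_j-Q|\le C4^{-n}$ on the real cube with center $p^\circ$ and half-width $\varepsilon$. On this cube, $\sup|Q|$ is at most $n^{2M}$ times the average of $|Q|$. Indeed, the Legendre polynomials are bounded by $1$, so the reproducing kernel in each variable is bounded by $\sum_{l<n}(2l+1)=n^2$. Thus $|G_j(p^\circ,d)|\le Cn^{2M}(B^{-\gamma_k}+4^{-n})$. Taking $n=\lceil\gamma_k\log B\rceil$ proves part (ii).
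\eop

\pf{ of Theorem \ref{thm:two}} Let $J=\{j:c_j>0\}$. Since all $G_j\le1$, the risk $R_j(\cdot,d)$ is bounded for $j\in J$. For $t\ge1$, let $f_t$ denote $f_\sigma$ with $\sigma_j=t$ on $J$ and $\sigma_j=1$ elsewhere. By (\ref{eq:F}), $f_t$ increases as $t\to\infty$ to a positive function $f_\infty$ which does not depend on $x_j$ for $j\in J$. It is finite because $E[\prod_{j\in J}V_{\nu(j)}^{-1}]<\infty$. Hence $\nabla_jf_t\to0$ pointwise for $j\in J$.

Let $P_j(t)$ and $Q_j(t)$ be the first and second sums in (\ref{eq:parts}). Since $|J|\le2$, the last bound in (\ref{eq:energy}) is at most $K_0$. Therefore
\begin{equation}\label{eq:PQ}
\sum_{j\in J}c_jQ_j(t)\le2\sum_{j\in J}c_jP_j(t),\qquad P_j(t)^2\le K_0Q_j(t).
\end{equation}
So $Q_j(t)$ is bounded in $t$, and by monotone convergence it tends to $\sum_xf_\infty(x)\psi_j(x+e_j)^2<\infty$. For every finite set $F$, the part of $P_j(t)$ coming from $F$ tends to zero. The Cauchy--Schwarz inequality on the complement gives
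\[
\limsup_{t\to\infty}P_j(t)^2\le K_0\sum_{x\notin F}f_\infty(x)\psi_j(x+e_j)^2 .
\]
Thus $P_j(t)\to0$. By (\ref{eq:PQ}), the limit of $Q_j(t)$ is zero. As $\psi_j$ also vanishes on $\{x_j=0\}$, we conclude that $\psi_j=0$ for $j\in J$.
\eop

\pf{ of Proposition \ref{prp:total}} Suppose that $B<M-1$. Every $c\in\Cc_{M,B}$ satisfies $c_\cdot\ge\eta c_{(1)}$, where $\eta=1+(M-1)/B>2$. Put $v=r_1+x_\cdot$ and $\psi_j(x)=\varepsilon x_j/(v-1)^2$, with $0<\varepsilon<2(1-2/\eta)$. Let $S=\sum_jc_jx_j\le c_{(1)}(v-2)$. Since $(v-2)(2v-1)\le2(v-1)^2$,
\[
\sum_jc_j\Delta_j\psi_j(x)=2\varepsilon\Big\{\frac{S+c_\cdot}{v^2}-\frac S{(v-1)^2}\Big\}-\varepsilon^2\frac{S+c_\cdot}{v^3}
\ge\frac{\varepsilon}{v^2}\{2(c_\cdot-2c_{(1)})-\varepsilon c_\cdot\}>0 .
\]
So $\hat p^{\U}-\psi$ has the required form and belongs to $\Dc_{M,B}$.

Conversely, let $\bar c=\sum_jc_jp_j/p_\cdot$. Given $X_\cdot$, the vector $X$ is multinomial with probabilities $p_j/p_\cdot$. The risk of $(X_jh(X_\cdot))_j$ under $L_c$ is therefore
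\begin{equation}\label{eq:cond}
\bar c\,E\Big[\frac{X_\cdot(X_\cdot-1+c_\cdot/\bar c)}{p_\cdot}h(X_\cdot)^2-2X_\cdot h(X_\cdot)+p_\cdot\Big],
\end{equation}
and the law of $X_\cdot$ depends only on $p_\cdot$. If $B\ge M-1$, then $c=(M-1,1,\dots,1)\in\Cc_{M,B}$. Letting $p_1/p_\cdot\to1$ with $p_\cdot$ fixed gives $c_\cdot/\bar c\to2$, which is its value in the model with two cells and equal weights. So if the estimator belongs to $\Dc_{M,B}$, the same function $h$ gives an estimator at least as good as $\hat p^{\U}$ in that model. By Theorem \ref{thm:two}, $h(t)=1/(r_1+t-1)$ for all $t\ge1$.
\eop

\pf{ of Theorem \ref{thm:normal}} For part (i), take $b=32MB$ and $T_n=\lceil b^{\ell_n}\rceil$. Let $\tilde\phi_n$ be the odd function equal to $T_n^{-1}[\min\{t/T_{n-k},1\}-t/T_n]$ on $[0,T_n]$ and to zero for $t>T_n$. With $g_n$ and $h_n$ as in (\ref{eq:gh}), we have, almost everywhere,
\[
2\tilde\phi_n'(t)-\tilde\phi_n(t)^2\ge g_n\one\{|t|<T_{n-k}\}-h_n\one\{|t|<T_n\}.
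\]
The function $\psi_j(x)=\sum_n2^{-n}\tilde\phi_n(x_j)I_{n,j}(|x_1|,\dots,|x_M|)$ is bounded and is Lipschitz in $x_j$. For $d=X-\psi$, the identity of Stein (1981) gives $G_j=E[2\partial\psi_j/\partial x_j-\psi_j^2]$. Convexity of the square and Lemma \ref{lem:pay} now apply as in the proof of Theorem \ref{thm:dom}.

For part (ii), $G_j\le1$ and (\ref{eq:neg}) holds as before. With $y_j=1$ for $j\notin J$, let $U_j(y)$ be the integral of $G_j^+$ against
\[
(2\pi)^{-M/2}\exp\Big\{-\sum_{j'}\frac{(\theta_{j'}-\theta_{j'}^\circ)^2}{2y_{j'}^2}\Big\}d\theta .
\]
This measure increases with $y$. It is $\prod_{j'}y_{j'}$ times a normal prior under which the Bayes risk for $\theta_j$ is $y_j^2/(1+y_j^2)$. So the integral of $G_j$ is at most $\prod_{j'}y_{j'}/(1+y_j^2)$. Thus (\ref{eq:rec}) holds with $K=1$, and Lemma \ref{lem:rec} gives the result.
\eop

\pf{ of Theorem \ref{thm:poisson}} In this model $G_j\le1$, and (\ref{eq:ure}) holds for $d_j=X_j-\psi$ with $\kappa_j(x)=1/(x_j+1)$.

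For part (i), we may take $k=2$, since $\Cc_{k,B}\subset\Cc_{2,B}$. Let $b=\lceil12MB\rceil$ and $T_n=b^{\max\{n,0\}}$, and define $H_n$, $\phi_n$, and $I_{n,j}$ from this sequence as in Section \ref{sec:dom}. The numbers $\bar H_n=H_n(T_n)$ lie between $\log b$ and $3\log b$. Put $\psi_{n,j}(x)=T_n\phi_n(x_j)I_{n,j}(x)/(2\bar H_n)$. By (\ref{eq:incr}) and (\ref{eq:size}),
\[
\Delta_j\psi_{n,j}(x)\ge I_{n,j}(x)\big[g_n\one\{x_j<T_{n-2}\}-h_n\one\{x_j<T_n\}\big],
\]
now with $g_n=1/(\bar H_nT_{n-2})$ and $h_n=2/(\bar H_nT_n)$. Since $g_{n+1}/h_n\ge b/6\ge2MB$ and $g_1\ge1/(3\log b)$, Lemma \ref{lem:pay} proves part (i) for $d_j=X_j-\sum_n2^{-n}\psi_{n,j}(X)$.

For part (ii), the first inequality in (\ref{eq:neg}) gives $G_j^-\le M/B$. Hence $R_j(\cdot,d)$ is bounded, $\psi_j=X_j-d_j$ vanishes on $\{x_j=0\}$, and $E[\psi_j^2]/\theta_j$ is bounded. Also $E|\psi_j(X+e_j)|=E[X_j|\psi_j|]/\theta_j\le\{(1+\theta_j)E[\psi_j^2]/\theta_j\}^{1/2}$. The terms in (\ref{eq:ure}) can thus be integrated separately over bounded sets.

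Let $\chi(t)=\min\{1,(1-2\log t/\log B)^+\}$, and consider the prior density $\chi(\theta_j)^2\prod_{j'\ne j}\one\{\theta_{j'}<1\}$. Its total mass is at most $\sqrt B$. Write ${\rm Po}(x|t)$ for the Poisson mass function and put $f(x)=\int\chi(t)^2{\rm Po}(x|t)\,dt$. Integration by parts gives
\[
f(x)-f(x+1)=-2\int\chi(t)\chi'(t)\frac t{x+1}{\rm Po}(x|t)\,dt .
\]
Completing the square as in Lemma \ref{lem:prior} and applying the Cauchy--Schwarz inequality, we find that the integral of $G_j$ against this prior is at most
\[
\sum_{x=0}^\infty(x+1)\frac{\{f(x)-f(x+1)\}^2}{f(x)}\le4\int t\chi'(t)^2dt=\frac8{\log B}.
\]
The integral of $G_j^-$ is at most $M/\sqrt B$, and the prior density equals $1$ on $(0,1)^M$. This proves part (ii).
\eop

\end{document}
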